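# THE ORDER OF VALIDITY OF RESTARTED OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyer's convergence theorems for Rosen's linearization method and four related methods require a point-to-set mapping to be lower semi-continuous at an accumulation point. Here that hypothesis is dropped. The method is instead restarted at the accumulation point, then at an accumulation point of the restarts, and so on. The depth of nesting that guarantees a stationary point is called the order of the method.

Consider minimization over a compact convex set $S\subset E^n$ subject to $m$ continuously differentiable reverse-convex constraints. The order of each of the five methods is shown to be at most $m+1$ if $S$ is a polytope, and at most $m(n+1)+1$ if $S$ is semialgebraic. It is at most $n$ if $n\ge2$, all the data are semialgebraic, and the objective is continuously differentiable. For Rosen's method the first and third bounds are attained, and the second cannot be lowered below $m(n-2)+1$. For general convex $S$ no finite order need exist, even in the plane with a linear objective and one disc removed.

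## 1. Piecewise Semi-Continuity and Restarting

The analysis of optimization algorithms through point-to-set mappings goes back to Zangwill [1] and Meyer [2]. Suppose that an algorithm passes from $y$ to a minimizer of a continuous function $\varphi$ over a set $\Omega(y)$ containing $y$. Theorem 1.7 of [2] states that an accumulation point $y^*$ minimizes $\varphi$ over $\Omega(y^*)$, provided that $\Omega$ is *lower semi-continuous* (l.s.c.) at $y^*$. This means that whenever $y_i\to y^*$, every point of $\Omega(y^*)$ is a limit of points $z_i\in\Omega(y_i)$.

Without this proviso the iterates may jam at a point from which the algorithm could still make progress. The obvious response is to start again from that point. But the new sequence may also jam, and the restarting points may themselves accumulate at a further jam. We ask how deeply such limits must be nested.

Let $G$ be a compact metric space and let $\varphi$ be continuous on $G$. A *descent algorithm* assigns to each $y\in G$ a non-empty set $M(y)\subset G$ such that either $M(y)=\{y\}$, in which case $y$ is *stationary*, or $\varphi(z)<\varphi(y)$ for all $z\in M(y)$. Put
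$$\delta(y):=\inf\{\varphi(y)-\varphi(z)\mid z\in M(y)\}.$$

Let $M^0:=M$, and let $M^{k+1}(y)$ consist of the accumulation points of all sequences with $y_0=y$ and $y_{i+1}\in M^k(y_i)$. By induction, each $M^k$ is a descent algorithm with the same stationary points, and it decreases $\varphi$ by at least $\delta$. The *order* of $M$ is the least $k\ge1$ such that every $M^k(y)$ consists of stationary points. Thus validity in Meyer's sense is order 1.

Ordinals are convenient for lower bounds. A *run* is a transfinite sequence with $y_{\beta+1}\in M(y_\beta)$ and with $y_\lambda=\lim_{\beta\uparrow\lambda}y_\beta$ at limit ordinals. In a run, $y_{\beta+\omega^k}\in M^k(y_\beta)$. Hence the order exceeds $k$ if $y_{\omega^k}$ is non-stationary in some run.

A sequence of non-stationary points is *jamming* if it converges to a non-stationary point and $\delta$ tends to zero along it. A set is *regular* if it contains no jamming sequence together with its limit. Let $J_0$ be the set of non-stationary points, and let $J_k:=J_0\cap\bigcup_yM^k(y)$ for $k\ge1$.

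**LEMMA 1.1:** Every point of $J_{k+1}$ is the limit of a jamming sequence in $J_k$ along which $\varphi$ strictly decreases.

PROOF: The point is an accumulation point of a sequence with $y_{i+1}\in M^k(y_i)$. No term is stationary, since the sequence would then be eventually constant. So $y_i\in J_k$ for $i\ge1$, and $\delta(y_i)\le\varphi(y_i)-\varphi(y_{i+1})\to0$. Now pass to a subsequence. ∎

**THEOREM 1.2:** If an open set $U\subset G$ is covered by $r$ regular sets, then $U\cap J_r$ is empty. In particular, if $G$ is so covered, the order is at most $r$.

PROOF: Subsets of regular sets are regular, so we may suppose the $r$ sets disjoint. We prove the following by induction on $k$. If $y\in J_k$, $U'\subset U$ is an open neighborhood of $y$, and $\varepsilon>\delta(y)$, then $\{z\in U'\cap J_0\mid\delta(z)<\varepsilon\}$ meets at least $k+1$ of the sets.

This is clear for $k=0$. Let $y\in J_{k+1}$ lie in the regular set $X$. There are an open neighborhood $U''\subset U'$ of $y$ and a positive $\varepsilon'\le\varepsilon$ such that $\delta\ge\varepsilon'$ on $X\cap U''\cap J_0$. By lemma 1.1, $U''$ contains a point of $J_k$ with $\delta<\varepsilon'$. Hence $\{z\in U''\cap J_0\mid\delta(z)<\varepsilon'\}$ meets $k+1$ of the sets, none of which is $X$. The point $y$ supplies one more. Taking $k=r$ proves the theorem. ∎

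We return to the algorithm defined by $\Omega$. It is understood that the minimizers exist and lie in $G$, and that $M(y)=\{y\}$ when $y$ is itself a minimizer.

**LEMMA 1.3:** If $y_i\to y$ is a jamming sequence for this algorithm, then some point of $\Omega(y)$ is not a limit of points $z_i\in\Omega(y_i)$. Hence $X$ is regular if the restriction of $\Omega$ to $X$ is l.s.c.

PROOF: Take $z\in\Omega(y)$ with $\varphi(z)<\varphi(y)$. If $z_i\in\Omega(y_i)$ and $z_i\to z$, then $\delta(y_i)\ge\varphi(y_i)-\varphi(z_i)$, which has a positive limit. ∎

We use two standard facts about semialgebraic sets [3]. Any finite family of them admits a compatible cylindrical decomposition into finitely many connected $C^2$ cells. Also, the frontier $\overline X\setminus X$ of a non-empty semialgebraic set has smaller dimension than $X$. A mapping is called semialgebraic if its graph is. The next lemma is essentially a weak form of a theorem of Daniilidis and Pang [4].

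**LEMMA 1.4:** A semialgebraic point-to-set mapping $T$ on a semialgebraic set $P$ of dimension $d$ is l.s.c. outside a semialgebraic subset of dimension less than $d$. Hence $P$ is a union of $d+1$ sets, the last of them finite, on each of which the restriction of $T$ is l.s.c.

PROOF: Decompose $P$ and the graph of $T$ cylindrically. Through each point of the graph there passes a continuous selection of $T$, defined on the cell of $P$ beneath that point. A point of $P$ that lies in the frontier of no cell of $P$ has a neighborhood in $P$ contained in its own cell, so $T$ is l.s.c. there. This proves the first assertion. The second follows by repeating the argument on the exceptional set. ∎

Taking inverse images and applying lemma 1.3 and theorem 1.2, we obtain:

**THEOREM 1.5:** Let $\Omega(y)=T(p(y))$, where $T$ is as in lemma 1.4 and $p:G\to P$ is continuous. Then for every continuous $\varphi$ the order is at most $d+1$.

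Only the form $T$ of the subproblem has to be semialgebraic. The problem functions enter through $p$ and $\varphi$, and they may oscillate arbitrarily.

The closest earlier work is that of Backman and Huynh [5], who restarted the Ford-Fulkerson algorithm at its limits and bounded its ordinal running time. Their count of extreme arcs is a precursor of theorem 1.2, and a similar count of pieces occurs in Hertling's theory of levels of discontinuity [6]. Olikier, Gallivan and Absil [7] observed that a projected gradient method on certain stratified sets can jam only by changing strata in the limit. They used this to modify the method, whereas here the method is left unchanged.

## 2. An Application: Linearization of Reverse-Convex Constraints

The problem to be considered is
$$\text{minimize }\varphi(z)\quad\text{subject to}\quad z\in F:=S\cap\{z\mid u_j(z)\ge0,\ j=1,\dots,m\}.$$
Here $S\subset E^n$ is compact and convex, and each $u_j$ is convex and continuously differentiable on $E^n$. Define
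$$\ell_j^y(z):=u_j(y)+u_j'(y)(z-y),\qquad \Gamma(y):=S\cap\{z\mid\ell_j^y(z)\ge0,\ j=1,\dots,m\}.$$
Since $\ell_j^y\le u_j$, we have $y\in\Gamma(y)\subset F$ for $y\in F$. The graph of $\Gamma$ is closed.

Meyer studied five methods for this problem. Method A, due to Rosen [8], minimizes a continuous $\varphi$ over $\Gamma(y)$. For convex $\varphi$ it is a case of what is now called the convex-concave procedure. The other four begin by finding a point $z^*$ that attains
$$\gamma(y):=\max\{\varphi'(y)(y-z)\mid z\in\Gamma(y)\},$$
and for them $y$ is stationary when $\gamma(y)=0$.

Method B moves to $z^*$. It assumes that $\varphi$ is $C^1$ and quasi-concave, so that $\varphi'(y)(z-y)<0$ implies $\varphi(z)<\varphi(y)$. Methods C, D and E assume that $\varphi$ is $C^2$. They use, respectively, a move limit, a short step toward $z^*$, and backtracking. All we need about these three is that $\delta\ge c\min\{\gamma,\gamma^2\}$ on $F$ for some $c>0$, which is contained in the proof of theorem 2.3 of [2].

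These assumptions on $\varphi$ are in force whenever the corresponding method is mentioned, and differentiability refers to a neighborhood of $F$. If $S$ is a polytope and $\varphi$ is $C^1$, the stationary points of all five methods satisfy the Kuhn-Tucker conditions.

**LEMMA 2.1:** Let $y_i\to y$ be a jamming sequence for one of the five methods. If $\varphi$ is $C^1$, then $\gamma(y_i)\to0$. In every case, the conclusions of lemma 1.3 hold with $\Gamma$ in place of $\Omega$.

PROOF: Suppose that $\gamma(y_i)\ge\varepsilon>0$ on a subsequence. This is impossible for C, D and E. For A, the uniform continuity of $\varphi'$ shows that a fixed small fraction of the step toward $z^*$ gives a fixed decrease, which is also impossible. For B, choose $z_i\in M(y_i)$ with $\varphi(y_i)-\varphi(z_i)\to0$. An accumulation point $z$ satisfies $\varphi'(y)(z-y)\le-\varepsilon$ and $\varphi(z)=\varphi(y)$, contrary to quasi-concavity.

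The second assertion is lemma 1.3 in the case of A. For the other methods its failure would give $\gamma(y)\le\liminf\gamma(y_i)=0$. ∎

Some hypothesis on $S$ is necessary if the order is to be finite.

EXAMPLE: In the plane let $\varphi(z)=z_2$ and $u_1(z)=|z|^2-1$. Write $v(\theta)=(\sin\theta,\cos\theta)$. Given a countable ordinal $\alpha$, choose a closed well-ordered set $\Theta\subset[\pi/4,\pi/2]$ of order type $\alpha+1$, and let
$$S=\{z\in[-2,2]^2\mid v(\theta)\cdot z\le1\text{ for all }\theta\in\Theta\}.$$

Let $\theta<\psi$ be consecutive in $\Theta$. The set $\Gamma(v(\theta))$ is the edge of $S$ through $v(\theta)$. Method A moves to its lower end, which is $y=v(\psi)-s\,v'(\psi)$ with $s=\tan\frac{\psi-\theta}2$.

Consider a point $y$ of this form with $0<s\le\tan\frac{\psi-\theta}2<1$. Write points of $S$ as $z=(1-r)v(\psi)-\sigma v'(\psi)$, where $r\ge0$. The linearized constraint reads $\sigma\ge s/2+r/s$, and therefore
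$$\varphi(z)\ge\cos\psi+\tfrac s2\sin\psi+r\,(s^{-1}\sin\psi-\cos\psi).$$
The coefficient of $r$ is positive, so the method replaces $s$ by $s/2$ and converges to $v(\psi)$.

The run from $v(\min\Theta)$ thus visits all the points $v(\theta)$ in turn, and it meets no stationary point before stage $\omega\cdot\alpha$. For $\alpha=\omega^\omega$ there is no finite order.

Suppose now that $S$ is a polytope. Write it as $\{z\mid u_j(z)\ge0,\ m<j\le q\}$ with affine $u_j$, so that $\ell_j^y=u_j$ for $j>m$. For $I\subset\{1,\dots,q\}$ and $y\in F$ put
$$K_I:=\{z\mid u_j(z)\le0,\ j\in I\},\qquad Q(y):=\{j\le q\mid\ell_j^y\text{ vanishes on }\Gamma(y)\}.$$
Since $y\in\Gamma(y)$, we have $y\in K_{Q(y)}$.

**LEMMA 2.2:** There are $\lambda_j>0$ with $\sum_{j\in Q(y)}\lambda_j\ell_j^y\equiv0$. Moreover, $\ell_j^x=\ell_j^y$ for all $x\in K_{Q(y)}$ and $j\in Q(y)$.

PROOF: For $j\in Q(y)$, linear programming duality gives $\mu_l\ge0$ with $\ell_j^y+\sum_l\mu_l\ell_l^y\equiv0$. At a relative interior point of $\Gamma(y)$ every $\ell_l^y$ with $l\notin Q(y)$ is positive, so these $\mu_l$ vanish. Summing over $j$ gives the first assertion.

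If $x\in K_{Q(y)}$, then $\ell_j^y(x)\le u_j(x)\le0$ for $j\in Q(y)$, and the identity forces equality. Thus $x$ minimizes the non-negative function $u_j-\ell_j^y$. Hence $u_j'(x)=u_j'(y)$ and $\ell_j^x=\ell_j^y$. ∎

**THEOREM 2.3:** (a) If $S$ is a polytope, each of the five methods has order at most $m+1$.

(b) For every $m\ge1$, method A has order exactly $m+1$ on some problem in which $S$ is a rectangle in $E^2$, $\varphi$ is a convex quadratic, and the $u_j$ are $C^\infty$.

PROOF: For $k=0,\dots,m$, let $X_k$ be the set of $y\in F$ for which $Q(y)$ contains exactly $k$ of the indices $1,\dots,m$. By lemma 2.1 and theorem 1.2, it suffices for (a) to show that the restriction of $\Gamma$ to $X_k$ is l.s.c.

Let $y_i\to y$ in $X_k$. By splitting the sequence into finitely many parts, we may suppose that $Q(y_i)$ is a fixed set $I$. Then all the $y_i$, and hence $y$, lie in $K_I$. By lemma 2.2, $\ell_j^{y_i}=\ell_j^y$ for $j\in I$, and a positive combination of these functions vanishes identically. It follows that $I\subset Q(y)$.

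The two sets contain equally many indices $j\le m$, so they contain the same ones. Therefore $\ell_j^{y_i}=\ell_j^y$ for every $j\in Q(y)$. A relative interior point of $\Gamma(y)$ satisfies the remaining constraints strictly, so it belongs to $\Gamma(y_i)$ for large $i$. Such points are dense in $\Gamma(y)$, and (a) follows. For (b), see the Appendix. ∎

The bound does not involve the dimension or the number of linear constraints. The role of implicit equalities in the continuity of polyhedra goes back to Dantzig, Folkman and Shapiro [9]. The second half of lemma 2.2 is a form of Mangasarian's observation [10] that the gradient is constant on the solution set of a convex program.

When $S$ is curved, the number of constraints and the dimension multiply.

**THEOREM 2.4:** (a) If $S$ is semialgebraic, each of the five methods has order at most $m(n+1)+1$.

(b) For all $m\ge1$ and $n\ge3$, method A has order at least $m(n-2)+1$ on some problem in which $\varphi$ and the $u_j$ are $C^\infty$ and $S$ is defined by bounds and one convex quadratic inequality.

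PROOF: The set $\Gamma(y)$ depends semialgebraically on the $m(n+1)$ coefficients of $\ell_1^y,\dots,\ell_m^y$, and these are continuous in $y$. So (a) follows from lemmas 1.4 and 2.1 and theorem 1.2. For (b), see the Appendix. ∎

The examples in the last two theorems use functions that oscillate infinitely often. We next see what happens when this is excluded.

**LEMMA 2.5:** Let $\varphi$ be $C^1$, and let $\varphi$ and the $u_j$ be all semialgebraic or all real-analytic. Fix a polyhedron $P$. Then $\varphi$ takes only finitely many values at those limits of jamming sequences near which $S$ coincides with $P$.

PROOF: Write $P=\{z\mid u_j(z)\ge0,\ m<j\le q\}$ and define $K_I$ as before. Let $y_i\to y$ be such a sequence, let $I=\{j\le q\mid u_j(y)=0\}$, and let $z\in K_I$. Put $z_i=y_i+\tau(y_i-z)$. For $j\in I$,
$$\ell_j^{y_i}(z_i)=(1+\tau)u_j(y_i)-\tau\ell_j^{y_i}(z)\ge0.$$
Hence $z_i\in\Gamma(y_i)$ for a small fixed $\tau>0$ and all large $i$. This gives $\gamma(y_i)\ge\tau\varphi'(y_i)(z-y_i)$, so by lemma 2.1 the point $y$ lies in
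$$N_I:=\{x\in F\cap K_I\mid\varphi'(x)(z-x)\le0\text{ for all }z\in K_I\text{ with }|z-x|\le1\}.$$

Along a $C^1$ curve in $N_I$, we may take $z$ on the curve on either side of $x$. Hence the derivative of $\varphi$ along the curve is zero. The set $N_I$ is semialgebraic or globally subanalytic, and in either case it is a finite union of connected $C^1$ cells [3]. So $\varphi(N_I)$ is finite, and there are finitely many $I$. ∎

The device of reversing the active constraints is due to Ueing [11]. Since each restart lowers $\varphi$, the lemma yields:

**THEOREM 2.6:** Under the assumptions of lemma 2.5, let $S$ be a polytope. Then each of the five methods reaches a stationary point after a finite number of restarts, bounded independently of the starting point.

This fails for curved $S$, but the dependence on $m$ disappears.

**THEOREM 2.7:** Let $n\ge2$.

(a) If $S$, $\varphi$ and the $u_j$ are semialgebraic and $\varphi$ is $C^1$, each of the five methods has order at most $n$.

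(b) Method A has order exactly $n$ on some such problem with linear $\varphi$.

PROOF: See Appendix.

Later analyses of sequential convex approximation, such as [12] and [13], assume a Slater or Mangasarian-Fromovitz condition and so concern order 1. Bolte, Hochart and Pauwels [14] obtain such a condition by perturbing a semialgebraic problem. Theorems 2.3, 2.4, 2.6 and 2.7 require no constraint qualification and no perturbation.

## 3. Applications to Other Descent Algorithms

### 3.1 Discontinuous Direction Rules.

Let $\varphi$ be $C^1$ on $E^n$ and let $G$ be a compact sublevel set. Let $D:E^n\to E^n$ satisfy $g\cdot D(g)<0$ for $g\ne0$, and consider exact line search along $D(\varphi'(y))$, stopping when $\varphi'(y)=0$. For continuous $D$ the order is 1, by [2]. If $D$ is merely semialgebraic, theorem 1.5 with $p=\varphi'$ needs only one change: the ray is translated by $y$, which preserves l.s.c. The order is therefore at most $n+1$.

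### 3.2 Feasible Directions Without Anti-Jamming.

Let $\varphi$ be $C^1$ near a polytope of dimension $d\ge1$, and fix $c\in(0,1]$. At each point choose a unit feasible direction whose rate of descent is at least $c$ times the best available, and minimize along the feasible part of the ray. Wolfe [15] showed that methods of this kind can jam.

The union of the relative interiors of the $k$-dimensional faces is regular. Indeed, a sequence converging within it eventually stays in the face of its limit. There the cone of feasible directions is constant, the best rate is continuous, and steps of a fixed length are feasible near the limit. Hence the order is at most $d+1$. If $\varphi$ is linear, every step ends on the relative boundary, and $d$ regular sets suffice.

The Ford-Fulkerson algorithm is of this type, since there are finitely many augmenting paths. On a connected network with $a$ arcs and $b$ nodes, the flow polytope has dimension at most $a-b+2$. So every run terminates by stage $\omega^{a-b+2}$, compared with the bound $\omega^a$ in [5].

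## 4. Generalizations

The upper bounds depend only on which sequences are jamming. They therefore remain valid if each step achieves only a fixed fraction of $\delta(y)$, or is followed by arbitrary further descent. Since lemma 1.4 uses only cell decomposition and the dimension of frontiers, theorem 2.4(a) also holds when $S$ is definable in any o-minimal structure [3].

The lower bounds are proved for method A only, and the objective in theorem 2.4(b) is not required to be convex. The exact worst-case order in theorem 2.4 is left open.

In the Appendix constructions for theorems 2.3(b) and 2.7(b), the $u_j$ are non-negative and act only through their linearizations. This feature can be removed at the cost of one dimension. Adjoin a variable $s\in[0,1]$, and replace $u_j$ by $u_j-s$ and $\varphi$ by $\varphi+s$. The runs with $s=0$ are unchanged, and no constraint gradient vanishes anywhere.

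## APPENDIX

**PROOF OF THEOREM 2.3(b):** We first construct non-increasing $C^\infty$ functions $\rho_1\ge\dots\ge\rho_m\ge0$ on the line. The sets $Z_j:=\{x\le1\mid\rho_j'(x)=0\}$ will satisfy $Z_1\supset\dots\supset Z_m$, and all derivatives of $\rho_j$ will vanish on $Z_j$. We also choose a set $B_j$ of isolated points of $Z_j$.

Let $\rho_m(x)=\exp(-1/(1-x))$ for $x<1$ and $\rho_m(x)=0$ otherwise, and let $B_m=\{1\}$. Fix a $C^\infty$ map $h$ of $[0,1]$ onto itself which is the identity near both ends and satisfies $h(\xi)\le\xi$. We require $h'>0$ except at $\frac12$, where all derivatives of $h$ vanish.

Given $\rho_j$, choose for each $b\in B_j$ an interval $[b-d,b)\subset(0,1)\setminus Z_j$. These intervals are disjoint. With $d_\nu=4^{-\nu}d$, put
$$H_\nu(b)=[b-d_\nu,\ b-d_\nu/2],\qquad I_\nu(b)=[b-d_\nu/2,\ b-d_\nu/4]\qquad(\nu\ge0).$$
On each $I=I_\nu(b)$ let $\rho_{j-1}=\rho_j\circ h_I$, where $h_I$ is the affine copy of $h$ on $I$. Elsewhere let $\rho_{j-1}=\rho_j$. Let $B_{j-1}$ be the set of midpoints of the intervals $I$.

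The distance from $I$ to $b$ equals its length $|I|$. Hence each derivative of $\rho_j$ is $O(|I|^N)$ on $I$ for every $N$, uniformly in $I$, while $h_I^{(k)}=O(|I|^{1-k})$. The modification on $I$ therefore has $C^k$ norm $O(|I|)$ for every $k$, and the modifications are summable in $C^k$. So $\rho_{j-1}$ has the required properties, with $Z_{j-1}=Z_j\cup B_{j-1}$. Finally, multiply all the $\rho_j$ by one small constant so that $\rho_j\le1$ and $|\rho_j''|\le\frac14$.

In coordinates $(x,t)$ define
$$S=[0,1]\times[-1,2],\qquad\varphi=t+\tfrac12x^2,\qquad e_j=\varphi-\rho_j(x),\qquad u_j=\theta(e_j).$$
Here $\theta(e)=e\exp(-1/e)$ for $e>0$ and $\theta(e)=0$ otherwise. The function $\theta$ is $C^\infty$, convex and non-decreasing, and $e_j$ is convex, so $u_j$ is convex. Note that $e_1\le\dots\le e_m$.

If $e_j(y)\le0$, the $j$-th linearized constraint at $y$ is vacuous. Otherwise, with $\Delta$ denoting the change in $x$, it reads
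$$\varphi(z)-\varphi(y)\ \ge\ -\kappa(e_j(y))+\rho_j'(x)\Delta+\tfrac12\Delta^2,\qquad\kappa(e):=\frac{\theta(e)}{\theta'(e)}=\frac{e^2}{1+e}.\tag{1}$$
Apart from the bounds defining $S$, method A therefore chooses $\Delta$ to minimize the largest of these right-hand sides.

For $b\in B_j$ let
$$U_j(b):=\{y\in S\mid e_j(y)>0,\ x<b,\ [x,b)\cap Z_j=\emptyset\}.$$
Let $y\in U_j(b)$, and let $i\le j$ be the least index with $e_i(y)>0$. The minimizing $\Delta$ is unique, and it is non-negative because all the $\rho_l'$ are non-positive. At $\Delta=0$ the largest right-hand side is the $i$-th, so the minimizer satisfies $\rho_i'(x)\Delta+\frac12\Delta^2\le0$. Since $\rho_i'(b)=0$,
$$0\le\Delta\le2|\rho_i'(x)|\le(b-x)/2.\tag{2}$$
By convexity the new point $z$ has $e_j(z)\ge e_j(y)-\kappa(e_j(y))>0$. In particular $\varphi(z)>0$, and $t$ has decreased, so $z\in S$. Thus each step maps $U_j(b)$ into itself.

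Consider the run from a point of $U_j(b)$. While it stays in $U_j(b)$, both $x$ and $\varphi$ are monotone, so the required limits exist. As $\varphi$ strictly decreases, the run leaves $U_j(b)$ at some countable stage, and the first such stage $\lambda$ is a limit ordinal.

We claim that $x_\lambda=b$. Otherwise $e_j(y_\lambda)=0$ and $\rho_j'(x_\lambda)<0$. For every $i$ with $e_i(y_\lambda)=0$, the ordered functions $\rho_i$ and $\rho_j$ agree at $x_\lambda$, so $\rho_i'(x_\lambda)<0$ too. A fixed small $\Delta>0$ then makes every applicable right-hand side of (1) less than a negative constant near $y_\lambda$. This is impossible, since the decreases in $\varphi$ tend to zero as $\beta\uparrow\lambda$.

We next show by induction on $j$ that $\lambda\ge\omega^j$. This holds for $j=1$ because $\lambda$ is a limit ordinal. Let $j>1$. By (2) and continuity at limit stages, for every large $\nu$ the first stage $\beta_\nu$ with $x\ge b-d_\nu$ has $x\in H_\nu(b)$. There $e_{j-1}=e_j>0$, so the point lies in $U_{j-1}(b_\nu)$, where $b_\nu$ is the midpoint of $I_\nu(b)$. By induction $\beta_{\nu+1}\ge\beta_\nu+\omega^{j-1}$, and so $\lambda\ge\omega^j$.

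The run from $(0,2)\in U_m(1)$ therefore has $\varphi\ge0$ at stage $\omega^m$. There $t\ge-\frac12$, and (1) permits a small decrease in $t$ with $\Delta=0$. That point is not stationary, so the order exceeds $m$. ∎

**PROOF OF THEOREM 2.4(b):** We construct the constraints, then a transfinite chain of permissible steps, and finally an objective that makes the method follow the chain.

Put $N=n-2$ and $r=mN$. Embed the ordinals up to $\omega^r$ in $(0,1]$ continuously and increasingly, with $\omega^r$ sent to 1. Let $Z_k$ be the image of the positive multiples of $\omega^k$. Then $B_k:=Z_k\setminus Z_{k+1}$ is the set of isolated points of $Z_k$. For $x<1$, let $\hat x$ be the least point of $Z_1$ greater than $x$.

For $1\le k\le r$ choose a non-negative $C^\infty$ function $\zeta_k$ with two properties:

- just to the left of each $b\in B_k$, it is a positive multiple of $\exp(-1/(b-x))$;
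- for each $b\in Z_k$, it vanishes on some interval $[b,b')$.

A sum of sufficiently small bumps, supported in the right halves of the gaps of $Z_k$, will do.

Number the constraints $j=0,\dots,m-1$. Let $f_j\ge0$ be $C^\infty$ with zero set $Z_{jN+1}$, and let $\eta_j=\exp(-1/f_j)$, extended by zero. Near a zero $b$ we have $f_j=O((b-x)^2)$. Hence
$$\eta_j(x)+|\eta_j'(x)|=o(\zeta_k(x))\quad\text{as }x\uparrow b\in B_k,\quad k>jN.\tag{3}$$

Let $S=\{(x,v,w)\mid x\in[0,1],\ v\in[0,1]^N,\ x^2\le w\le1\}$, and put
$$u_j=x^2+|v|^2-w+\varepsilon g_j(x,v).$$
Here $g_j$ is $C^\infty$ with compact support and equals $\eta_j(x)-\sum_i\zeta_{jN+i}(x)v_i$ near the unit cube. For small $\varepsilon>0$ the $u_j$ are convex.

All chain points will have $w=x^2$ and will be written $(x,v)$. The $j$-th linearized constraint at $(x,v)$ requires of a point $(x+\Delta,\bar v,\bar w)\in S$ that
$$\Delta^2+\varepsilon\sum_i\zeta_{jN+i}(x)\bar v_i\ \le\ 2v\cdot\bar v-|v|^2+\varepsilon\Big(\eta_j(x)+\eta_j'(x)\Delta-\Delta\sum_i\zeta_{jN+i}'(x)v_i\Big).\tag{4}$$
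It is equivalent to (4) when $\bar w=(x+\Delta)^2$.

Take $v=0$ and $j=0$. If $x\in Z_1$, then (4) forces $\Delta=0$. For any $x<1$ we have $\eta_0(\hat x)=\eta_0'(\hat x)=0$, so (4) forces $|\Delta|\le(\hat x-x)/2$, provided that $\varepsilon\max|\eta_0''|$ on $[0,1]$ is small. Fix such an $\varepsilon$.

The chain starts at $(0,0)$. At a point $(x,0)$ with $x\notin Z_1$ all the $u_j$ are positive. So we can take $\omega$ short permissible steps to the right, converging to $(\hat x,0)$.

Suppose the chain has reached $(b,0)$ with $b\in B_k$, where $k=jN+i$ and $1\le i\le N$. The constraints with index greater than $j$ are positive there, so they permit all steps within a small neighborhood. For an index $l\le j$, the function $\zeta_{lN+i}$ vanishes on an interval $[b,b')$. Let $\mathbf e_i$ be the $i$-th unit vector. For $x$ in that interval, $v=s\mathbf e_i$ and $\bar v=\bar s\mathbf e_i$, condition (4) becomes
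$$\Delta^2\le2s\bar s-s^2+\varepsilon(\eta_l(x)+\eta_l'(x)\Delta).$$
Moreover $\eta_l(b)=\eta_l'(b)=0$, while $\eta_l(b+s)>0$ for small $s>0$. The following finite sequence of steps is therefore permissible when $s$ is small and $\nu$ is large:
$$(b,0)\to(b,s\mathbf e_i)\to(b+s,s\mathbf e_i)\to(b+s,\tfrac s2\mathbf e_i)\to\dots\to(b+s,2^{-\nu}s\mathbf e_i)\to(b+s,0).$$
The chain then resumes its motion to the right. At $b=1$ it stops after the first of these steps.

For $b<1$ choose $s$ so small that, at each of these points,
$$|v|\le\exp(-1/(\hat x-x)^2),\quad\text{and all points of }\Gamma\text{ have first coordinate less than }\hat x.\tag{5}$$
This is possible because $\Gamma$ has closed graph and $S$ is compact. Thus (5) holds at every chain point with $x<1$. We obtain distinct points $y_\beta$, $\beta\le\omega^r+1$, depending continuously on $\beta$, with $y_{\beta+1}\in\Gamma(y_\beta)$.

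The chain has the following property.

(P) If $\beta_\nu$ increases strictly to $\lambda$ and $z_\nu\in\Gamma(y_{\beta_\nu})$ converges to a chain point $z$, then $z=y_\lambda$.

To see this, let $y_\lambda=(b,0)$ with $b\in B_k$ and $k=jN+i$. Since $z\in\Gamma(y_\lambda)$, its first coordinate is $b$, so $z$ is $y_\lambda$ or $y_{\lambda+1}$. By (3) and (5), the right side of (4) at $y_{\beta_\nu}$ is $o(\zeta_k(x))$. Hence $\bar v_i\to0$, which excludes $y_{\lambda+1}$.

For $\beta\le\omega^r$, let $\beta^+$ be the largest index of a chain point in $\Gamma(y_\beta)$. It exists by continuity, and (5) gives $\beta<\beta^+<\beta+\omega$. For $\xi\le\omega^r$ let $T_\xi=\{y_\beta\mid\beta>\xi\}$, and let $H_\xi$ be the closure of
$$\{y_\beta\mid\beta\le\xi\}\ \cup\bigcup_{\beta^+\le\xi}\Gamma(y_\beta).$$
These two sets are compact. They are disjoint by (P), since every sequence of ordinals has a constant or a strictly increasing subsequence.

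Choose a compactly supported $C^\infty$ function $\psi_\xi$ with values in $[0,1]$, equal to 1 on $H_\xi$ and to 0 on $T_\xi$. Let $\varphi=\sum_\xi c_\xi\psi_\xi$, where the countably many $c_\xi>0$ are so small that $\varphi$ is $C^\infty$. Then $\varphi(y_\beta)=\sum_{\xi\ge\beta}c_\xi$ is strictly decreasing in $\beta$, and for $z\in\Gamma(y_\beta)$,
$$\varphi(z)\ge\sum_{\xi\ge\beta^+}c_\xi=\varphi(y_{\beta^+}).$$
So $y_\beta$ is non-stationary, and method A may move from it to $y_{\beta^+}$. The resulting run reaches $y_\lambda$ at stage $\lambda$ for every limit ordinal $\lambda\le\omega^r$. Hence the order exceeds $r$. ∎

**PROOF OF THEOREM 2.7(a):** The mapping $\Gamma$ is now semialgebraic. If $S$ has empty interior, then $\dim F\le n-1$, and lemmas 1.4 and 2.1 cover $F$ by $n$ regular sets. Assume therefore that $S$ has an interior point.

By cell decomposition and lemma 1.4, there is a closed semialgebraic set $W\subset\partial S$ of dimension at most $n-2$ such that $\partial S\setminus W$ is a $C^2$ hypersurface, and on each of its finitely many components:

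- each $u_j$ has constant sign, possibly zero;
- the second fundamental form vanishes everywhere or nowhere;
- the restriction of $\Gamma$ to $\partial S$ is l.s.c.

Let $Y$ be the set of limits of jamming sequences. We show that $Y$ contains no point $y\in F$ of a curved component $C$.

Take a tangent direction $v$ of non-zero curvature at $y$, and a small $\tau>0$. Then $y\pm\tau v\notin S$, and the same holds with $y$ replaced by any $x$ in a small open ball $U$ about $y$. So every $x\in S\cap U$ lies on a short chord with both ends in $C$. If $u_j(y)=0$, then $u_j$ vanishes on $C$, and by convexity $u_j\le0$ on $S\cap U$. There are two cases.

In the first case, some such $u_j$ is not identically zero on $S\cap U$. A convex function attaining its maximum on an open convex set is constant there, so $u_j<0$ on $U\cap\operatorname{int}S$. Thus $F\cap U\subset\partial S$, and $\Gamma$ is l.s.c. at $y$ relative to $F$.

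In the second case, all such $u_j$ vanish on $S\cap U$, and so do their gradients. Their linearizations at points of $S\cap U$ are vacuous. The other linearized constraints at $y$ hold strictly on $[y,z)$ for every $z\in\Gamma(y)$. Again $\Gamma$ is l.s.c. at $y$ relative to $F$.

In both cases lemma 2.1 gives $y\notin Y$.

Near any point of $Y\setminus W$, therefore, $S$ coincides with $E^n$ or with one of finitely many half-spaces. By lemma 2.5, $\varphi(Y\setminus W)$ is a finite set $V$. By lemmas 1.4 and 2.1, $W\cap F$ is the union of $n-2$ regular sets and a finite set, and we add the values of $\varphi$ on that finite set to $V$.

The set $F\setminus Y$ is regular by definition. So the open subset $F\setminus\varphi^{-1}(V)$ of $F$ is covered by $n-1$ regular sets, and theorem 1.2 gives $\varphi(J_{n-1})\subset V$. By lemma 1.1, $J_n$ is empty. ∎

**PROOF OF THEOREM 2.7(b):** For $n=2$, use the example of section 2 with three angles. Let $k=n-1\ge2$. The construction has $k$ levels, and a step at one level recharges the level below it, as in the networks of [5].

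Use coordinates $t$, $p=(p_2,\dots,p_k)$ and $w$, and put
$$S=\{|t|\le1,\ |p|^2\le w\le1\},\qquad\varphi=t,$$
$$a_i=t+c_i\cdot p,\qquad u_i=\big(\max\{0,\ |p|^2-w+\varepsilon_ia_i^2\}\big)^2\qquad(i=1,\dots,k).$$
The non-zero vectors $c_i$ are chosen below, and $\varepsilon_i=1/(4|c_i|^2)$. The $u_i$ are convex, $C^1$ and semialgebraic. We ignore the bounds $|t|\le1$ and $w\le1$ until the end.

Consider a point with $w=|p|^2$. If $a_i=0$, the $i$-th linearized constraint is vacuous. If $a_i>0$, that constraint and the paraboloid together require
$$|\Delta p|^2\le\Delta w-2p\cdot\Delta p\le\varepsilon_ia_i(\tfrac12a_i+2\Delta a_i).\tag{6}$$
This gives $\Delta t\ge|\Delta p|^2/(2\varepsilon_ia_i)-c_i\cdot\Delta p-a_i/4$. The unique minimizer of $\Delta t$ under (6) is therefore
$$\Delta p=\varepsilon_ia_ic_i,\qquad\Delta t=-\tfrac38a_i,$$
and the new point again has $w=|p|^2$. Call this a step of type $i$. It changes $a_j$ by $b_{ji}a_i$, where $b_{ji}=\varepsilon_i\,c_j\cdot c_i-\frac38$. In particular $b_{ii}=-\frac18$.

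Given $\eta\in[0,1]$, we choose $c_k,c_{k-1},\dots,c_1$ in turn so that
$$b_{i-1,i}=\eta,\qquad b_{ji}=0\quad(j<i-1).$$
For $j\ge2$, give $c_j$ the coordinate 1 in position $j$ and 0 in earlier positions. For every $j$, the coordinates of $c_j$ in positions beyond $j$ are then determined by its prescribed inner products with $c_{j+1},\dots,c_k$, which form a basis for those positions. Also $c_1\ne0$, because $c_1\cdot c_2>0$.

The $c_i$ depend continuously on $\eta$. At $\eta=0$ the matrix $(b_{ji})$ is triangular and nonsingular. It therefore stays nonsingular for small $\eta$, and then the linear forms $a_i$ are independent.

Define the length of a step to be the largest of $|\Delta t|$, $|\Delta p|$ and the $|\Delta a_j|$. There is a constant $C\ge1$, independent of $\eta$, such that a step of type $i$ has length at most $Ca_i$ and satisfies (6) for the index $j$ whenever $a_j\ge Ca_i$. Fix a small positive $\eta\le1/(800C)$.

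We prove the following by induction on $i$. Suppose a run starts with
$$w=|p|^2,\qquad a_1=\dots=a_{i-1}=0<a_i=\bar a,\qquad a_j\ge21C\bar a\quad(j>i).$$
Then its first $\omega^i$ steps have total length at most $20C\bar a$, and they lead to a point with $a_1=\dots=a_i=0$.

The run divides into cycles. A cycle begins with $a_1=\dots=a_{i-1}=0$ and $a_i=a\in(0,\bar a]$, the length used so far being at most $20C(\bar a-a)$. Then $a_j\ge C\bar a$ for $j>i$, both before and after a step of type $i$. That step satisfies all the linearized constraints, so it is the step taken by method A. It makes $a_i=\frac78a$.

If $i=1$, the cycle ends here. If $i>1$, the step also makes $a_{i-1}=\eta a$ and leaves the lower forms at zero. Since $21C\eta<\frac78$, the induction hypothesis applies. After $\omega^{i-1}$ further steps, of total length at most $20C\eta a\le a/40$, the forms $a_1,\dots,a_{i-1}$ vanish again and the cycle ends.

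In either case the cycle has length at most $2Ca$ and ends with $0.85a\le a_i\le0.9a$. The conditions for beginning a new cycle therefore hold. After $\omega$ cycles, that is, at stage $\omega^i$, the assertion follows.

Finally, start with $w=|p|^2$, $a_1=\dots=a_{k-1}=0$, and $a_k>0$ so small that the run stays within the ignored bounds. At stage $\omega^k$ all the $a_i$ vanish, so the run is at the origin. There $\Gamma=S$, so the origin is not stationary. The order is thus at least $k+1=n$. ∎
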